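# Periodic Signals That No Reference Frequency Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional periodicity score of Krishnamoorthy and Thompson tests a time series against a reference frequency by measuring the longest 1-dimensional bar of a sliding windows embedding in $\mathbb R^{M+1}$. We ask whether a periodic signal must respond to at least one reference, and show that it need not. For every $M$ we construct a nonconstant continuous periodic signal whose embeddings have contractible Vietoris–Rips complexes at every scale and for every time lag. No such signal is Hölder continuous with exponent above $1/2$, and for $M=1$ there is one that is Hölder continuous with every exponent below $1/2$. We also determine how weak the best response of a signal with $N$ harmonics can be. For each fixed $M$ it is $1/N$ times the diameter of the embedding, up to logarithmic factors. It can remain polynomially small for $M$ as large as $N^{1-\eta}$.

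**Keywords:** time series, persistent homology, sliding windows, space-filling curves

## 1 Introduction

The sliding windows embedding of a function $f$, with dimension parameter $M\ge1$ and lag $\tau$, is
$$\mathrm{SW}_{M,\tau}f(t)=\big(f(t),f(t+\tau),\dots,f(t+M\tau)\big).$$
For periodic $f$ this is a closed curve. Topological tests of periodicity look for the hole that the curve is expected to surround.

Krishnamoorthy and Thompson [1] fix $M$ and let a second series $f_2$, of frequency $w_2$, choose the lag $\tau=1/(w_2(M+1))$. The longest 1-dimensional bar then gives the conditional periodicity score $\mathrm{score}(f|f_2)$. Their experiments take $M=1$, vary $w_2$, and compare the resulting graph with the Fourier spectrum of $f$.

A nonconstant periodic signal always has a nonzero Fourier coefficient at some positive frequency. This suggests the question studied here: *must a periodic signal have a nonzero conditional score against some reference, and how small can its best score be?*

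## 2 Limitations

The stability theorems of [1] control how much the score changes, but they do not bound it away from zero. A closed curve need not surround anything. For example, the planar embedding of a sinusoid at half its period is a segment, and the embedding of a very short pulse is a union of coordinate segments for most lags.

Both examples show a hole at other lags. A signal that escapes detection must have no hole at any lag, including the lags at which its embedding is just beginning to spread away from the diagonal. It must also avoid the bars that arise at positive scales when two parts of the curve approach each other.

We study the point cloud in the definitions of [1]. Our conclusions are unaffected by translating or rescaling the whole cloud. We do not treat the variant in which each point is separately projected onto a sphere.

## 3 Related Work

Perea and Harer [2] bound the longest bar from below in terms of Fourier coefficients. They take $M\ge2N$ for a trigonometric polynomial of degree $N$, and let $M\to\infty$ for general $C^1$ signals. Gakhar and Perea [3] extend such bounds to quasiperiodic signals, again with a dimension that grows with the number of frequencies.

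In fixed dimension, sinusoids give ellipses (see the survey [4]), and Emrani, Gentimis and Krim [5] treat a piecewise sinusoidal model in the plane. Navarrete and Viswanath [6] show that generic smooth periodic signals have delay embeddings in $\mathbb R^3$. Park, An, Kim and Kim [7] build a statistical test of periodicity on the loop of a delay embedding. We know of no earlier signal that is missed at every lag, and no worst-case bound in fixed dimension.

Several of our tools are classical. Proposition 5 is Hausmann's crushing argument [8], and Theorem 9 uses the dyadic estimate behind Young's integral [9]. Our constructions by repeated subdivision follow the tradition of Peano's curve. Theorem 13 pulls back a Euclidean norm from a torus, as Green and Wolf [10] do in their version of Behrend's construction.

## 4 Contributions and Organization

We call a signal *invisible* if it scores zero against every reference. Theorem 8 constructs invisible signals for every $M$. Theorem 9 shows that none is Hölder continuous with exponent above $1/2$, and Theorem 11 shows that this threshold is sharp for $M=1$.

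We then consider the least possible peak score $V(M,N)$ of a signal with $N$ harmonics, measured relative to the diameter of the cloud. Theorems 12 and 13 give
$$\frac{c}{\sqrt{M}\,N\log^2N}\ \le\ V(M,N)\ \le\ \frac{C M^2\log^2N}{N}\qquad(N\ge2).$$
Thus the exponent of $N$ is the same in every dimension. Corollary 14 adds a polynomial upper bound for all $M\le N^{1-\eta}$.

Section 5 fixes definitions, Section 6 contains the results and proofs, and Section 7 lists what remains open.

## 5 Definitions

### 5.1 Persistent Homology

**Definition 1 (Maximum Persistence).** For a compact Euclidean set $X$ and $r>0$, the Vietoris–Rips complex $\mathcal R_r(X)$ consists of the finite subsets of $X$ with diameter less than $r$. The length of the longest 1-dimensional bar is
$$\mathrm{mp}(X)=\sup\{s-r:\ r\le s,\ H_1(\mathcal R_r(X))\to H_1(\mathcal R_s(X))\text{ is nonzero}\},$$
with $\sup\emptyset=0$. Coefficients are rational unless stated otherwise.

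Indexing by radii, as in [1], changes this by a factor of two. Clearly $\mathrm{mp}(X)\le\operatorname{diam}X$. The stability theorem [11] gives, for the Hausdorff distance $d_H$,
$$|\mathrm{mp}(X)-\mathrm{mp}(Y)|\le4\,d_H(X,Y).\tag{1}$$

### 5.2 The Conditional Periodicity Score

A *signal* is a nonconstant continuous function $\mathbb R\to\mathbb R$ with period 1. For any function $f$ we write $X_{M,\tau}(f)=\mathrm{SW}_{M,\tau}f(\mathbb R)$.

**Definition 2 (Conditional Periodicity Score [1]).** For a reference $f_2$ of frequency $w_2>0$,
$$\mathrm{score}(f|f_2)=\frac{\mathrm{mp}(X_{M,\tau}(f))}{\sqrt3},\qquad\tau=\frac1{w_2(M+1)}.$$
The bi-conditional score $\mathrm{score}(f,f_2)$ is the mean of $\mathrm{score}(f|f_2)$ and $\mathrm{score}(f_2|f)$.

**Definition 3 (Invisible Signal).** A signal $f$ is *$M$-invisible* if $\mathrm{mp}(X_{M,\tau}(f))=0$ for every $\tau>0$.

The experiments of [1] plot one minus the score. Under either convention, an invisible signal gives a constant graph.

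**Definition 4 (Least Peak Score).** Put
$$V(M,N)=\inf_f\ \sup_{\tau>0}\ \frac{\mathrm{mp}(X_{M,\tau}(f))}{\operatorname{diam}X_{M,\tau}(f)},$$
where $f$ ranges over signals that are trigonometric polynomials of degree at most $N$.

In estimates, $c$ and $C$ denote positive constants that may change from line to line.

## 6 Theoretical Results

### 6.1 Two Topological Criteria

Write $x\wedge s$ for the vector with coordinates $\min(x_i,s)$. A set $X\subset[0,1]^{M+1}$ is *closed under truncation* if $x\wedge s\in X$ for all $x\in X$ and $s\in[0,1]$.

**Proposition 5 (Contractibility Criterion).** *If a compact set $X$ is closed under truncation, or is star-shaped about $0$, then $\mathcal R_r(X)$ is contractible for every $r>0$.*

*Proof.* Put $\Phi_s(x)=x\wedge s$ or $\Phi_s(x)=sx$, respectively. These maps $X\to X$ are 1-Lipschitz and join a constant map to the identity.

The simplices of a finite subcomplex of $\mathcal R_r(X)$ have diameter less than $r-\eta$ for some $\eta>0$. On this subcomplex, $\Phi_s$ and $\Phi_{s'}$ are contiguous simplicial maps into $\mathcal R_r(X)$ whenever $\|\Phi_s-\Phi_{s'}\|_\infty<\eta$. Its inclusion is therefore null-homotopic. So all homotopy groups of $\mathcal R_r(X)$ vanish, and Whitehead's theorem applies. ∎

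**Proposition 6 (Winding Criterion).** *Let $f$ be a signal. Suppose the loop $t\mapsto(f(t),f(t+\tau))$, $0\le t\le1$, has winding number $w\ne0$ about a point $z$ at distance $\epsilon>0$ from it. Then $\mathrm{mp}(X_{M,\tau}(f))\ge\epsilon$ for every $M\ge1$. Over an arbitrary field, the bound $\epsilon/(1+\log_2|w|)$ holds.*

*Proof.* Let $X=X_{M,\tau}(f)$ and $0<r\le\epsilon$. Projection to the first two coordinates, extended linearly over simplices, maps $\mathcal R_r(X)$ into $\mathbb R^2\setminus\{z\}$. Winding number thus gives homomorphisms $H_1(\mathcal R_r(X);\mathbb Z)\to\mathbb Z$ that are compatible with inclusions. A fine polygon inscribed in the curve has value $w$, which proves the rational statement.

Write the image of the homomorphism as $n_r\mathbb Z$. These subgroups increase with $r$ and contain $w$, so they change at most $\log_2|w|$ times. On an interval where $n_r$ is constant, division by $n_r$ gives compatible surjections onto $\mathbb Z$. These remain surjective after tensoring with any field. ∎

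### 6.2 Invisible Signals in Every Embedding Dimension

We construct a pulse whose clouds are all closed under truncation. It will be a limit of step functions, obtained by splitting one level at a time. Fix $M$ and put $k=M+1$.

A *staircase* is a right-continuous surjection $\phi:\mathbb R\to\{0,\dots,n\}$ that is positive exactly on $[0,1)$ and has finitely many jumps, each of size one. Let $O_j$ be the interior of $\{\phi=j\}$. For a *pattern* $p=(p_0,\dots,p_M)$ of levels, put
$$T_p=\{(t,\tau)\in\mathbb R\times[0,1]:\ t+i\tau\in\overline{O_{p_i}}\text{ for all }i\},$$
$$\mu_p(\tau)=\big|\{t:\ t+i\tau\in O_{p_i}\text{ for all }i\}\big|,$$
where $|\cdot|$ is Lebesgue measure. For $p\ne0$, the set $T_p$ is compact and $\mu_p$ is continuous. The staircase is *good* if
$$(t,\tau)\in T_p\ \text{ and }\ 1\le s<\max p\quad\Longrightarrow\quad\mu_{p\wedge s}(\tau)>0.\tag{2}$$

**Proposition 7 (Splitting a Level).** *Let $\phi$ be a good staircase and $j\ge1$ one of its levels. The set $\{\phi=j\}$ can be divided into two consecutive levels $j^-<j^+$ so that, after renumbering, the result is a good staircase.*

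*Proof.* By compactness, there is $\rho>0$ such that all the measures in (2) are at least $\rho$.

*Step 1: exceptional times.* Let $B^\pm=\overline{O_j}\cap\overline{O_{j\pm1}}$, with $B^+=\emptyset$ if $j$ is the top level. Let $Z$ be the set of all numbers $t+i\tau$ for which some pattern $p$ satisfies
$$(t,\tau)\in T_p,\qquad p_i=\max p=j,\qquad\mu_p(\tau)=0.$$
This set has three properties.

- It is finite. If at most one index had its sample time at a jump, a small translation in a suitable direction would give $\mu_p(\tau)>0$. So two indices have their sample times at jumps, and these indices and jumps determine $(t,\tau)$.
- It contains $B^-$, as we see by taking $\tau=0$ and $p=(j,j-1,\dots,j-1)$.
- It misses $B^+$. If $t+i\tau\in B^+$, raise $p_i$ to $j+1$ and apply (2) with $s=j$. This gives $\mu_p(\tau)>0$.

*Step 2: the splitting.* Choose a finite union of open intervals $U^-\supset Z$ with $|U^-|<\rho/(4k)$, whose closure misses $B^+$ and does not contain $O_j$. By the definition of $Z$ and compactness, there is $0<\rho'\le\rho$ such that
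$$(t,\tau)\in T_p,\quad p_i=\max p=j,\quad t+i\tau\notin U^-\quad\Longrightarrow\quad\mu_p(\tau)\ge\rho'.\tag{3}$$
Next choose a finite union of open intervals $U^+\supset B^+$ that meets $O_j$, misses $U^-$, and has $|U^+|<\rho'/(4k)$.

Give $O_j\cap U^\pm$ the level $j^\pm$. Cut the rest of $O_j$ into $O(1/\eta)$ intervals of length less than $\eta$, and give each the level $j^-$ or $j^+$ by an independent fair coin. Every outcome, made right-continuous, is a staircase. We mark its data with primes.

*Step 3: small lags.* The closure of level $j^+$ misses $U^-$, and the closure of level $j^-$ misses $U^+$. Hence there is $\tau_0>0$, independent of $\eta$ and of the coins, with two properties: closures of nonconsecutive new levels are more than $M\tau_0$ apart, and each new level contains an interval longer than $M\tau_0$.

If $(t,\tau)\in T'_{p'}$ and $\tau\le\tau_0$, then $p'$ uses at most two consecutive levels. Its truncations in (2) are therefore constant patterns, and these have positive measure.

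*Step 4: concentration.* Put $\kappa=2^{-k-2}\rho'$. For small $\eta<\tau_0$, we claim that some outcome satisfies
$$|\mu'_{q'}(\tau)-\mathbb E\mu'_{q'}(\tau)|\le\kappa\quad\text{for all }q'\ne0\text{ and }\tau\in[0,1].\tag{4}$$
McDiarmid's inequality [12] concerns a function of $m$ independent variables, each of which affects its value by at most $\delta$. It bounds the probability of a deviation larger than $u$ from the mean by $2\exp(-2u^2/(m\delta^2))$.

Here $m=O(1/\eta)$ and $\delta=k\eta$. So for fixed $q'$ and $\tau$, a deviation larger than $\kappa/2$ has probability at most $2e^{-c/\eta}$. Both $\mu'_{q'}$ and its mean are $O(1/\eta)$-Lipschitz in $\tau$, because there are $O(1/\eta)$ jumps. A union bound over patterns and over a grid of mesh $\eta^2$ proves the claim. Fix such an outcome.

*Step 5: the remaining lags.* Let $(t,\tau)\in T'_{p'}$ with $\tau\ge\tau_0$, and let $q'=p'\wedge s'$ with $1\le s'<\max p'$. Merging $j^-$ and $j^+$ turns $p',s'$ into $p,s$, and $(t,\tau)\in T_p$. At this lag, no two sample times lie in the same coin interval.

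Suppose first that $s<\max p$. Then $\mu_{p\wedge s}(\tau)\ge\rho$. Discard the starting times for which some sample lies in $U^-\cup U^+$; they have measure at most $\rho/2$. Each remaining time produces $q'$ with probability at least $2^{-k}$.

Suppose instead that $s=\max p$. Then $s'=j^-$ and $\max p'=j^+$. Some sample time lies in the closure of level $j^+$, so (3) gives $\mu_p(\tau)\ge\rho'$. The pattern $q'$ asks for $j^-$ at every coordinate where $p$ equals $j$. So we need only discard the times with a sample in $U^+$, which have measure at most $\rho'/4$. Again each remaining time produces $q'$ with probability at least $2^{-k}$.

In both cases $\mathbb E\mu'_{q'}(\tau)\ge2\kappa$, and (4) gives $\mu'_{q'}(\tau)>0$. ∎

**Theorem 8 (Existence of Invisible Signals).** *For every $M\ge1$ there is a signal $f$ such that $\mathcal R_r(X_{M,\tau}(f))$ is contractible for all $\tau\in\mathbb R$ and $r>0$. In particular, over any field, $\mathrm{score}(f|f_2)=0$ for every reference $f_2$, and $\mathrm{score}(f,f)=0$.*

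*Proof.* The staircase $\phi_0=\mathbf 1_{[0,1)}$ is vacuously good. Obtain $\phi_{n+1}$ from $\phi_n$ by splitting each positive level once, using Proposition 7. On $[0,1)$ we have $\phi_{n+1}\in\{2\phi_n-1,2\phi_n\}$. Hence $g_n=2^{-n}\phi_n$ converges uniformly to a function $g$. The jumps of $g_n$ have size $2^{-n}$, so $g$ is continuous. It is supported in $[0,1]$ and has range $[0,1]$.

Let $0\le\tau\le1$ and let $s\in(0,1]$ be a dyadic rational. By (2), $\mathrm{SW}_{M,\tau}g_n(t)\wedge s\in X_{M,\tau}(g_n)$ for all $t$ and all large $n$. Passing to the limit shows that the compact set $X_{M,\tau}(g)$ is closed under truncation. The same holds for $\tau>1$, where the cloud is the union of the unit coordinate segments. Reversing and deleting coordinates extends this to negative lags and to lower dimensions.

Now put $\sigma=(M+1)^{-2}$, and let $f$ be the signal equal to $g(t/\sigma)$ on $[0,1)$. If none of $\tau,2\tau,\dots,M\tau$ is within $\sigma$ of an integer, then $X_{M,\tau}(f)$ is again the union of the coordinate segments.

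Otherwise $\tau=a/q+\theta$, with $a/q$ in lowest terms, $q\le M$ and $|\theta|\le\sigma$. Sample times whose indices differ modulo $q$ are at least $1/M-M\sigma>\sigma$ apart modulo 1. So the nonzero coordinates of any window lie in a single residue class $I$.

Modulo 1, the sample times in $I$ form a progression with step $q\theta$ and length at most $M\sigma<1-\sigma$. Such a progression meets at most one pulse. Therefore $X_{M,\tau}(f)$ is the union, over the classes $I$, of the clouds $X_{|I|-1,\,q\theta/\sigma}(g)$ placed in the coordinates $I$ and padded with zeros.

In either case the cloud is closed under truncation, and Proposition 5 applies. ∎

### 6.3 The Hölder Threshold

**Theorem 9 (Visibility Above Exponent One Half).** *If a signal $f$ is Hölder continuous with exponent $\alpha>1/2$, then there is $\tau>0$ with $\mathrm{mp}(X_{M,\tau}(f))>0$ for every $M\ge1$ and over every field.*

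*Proof.* By Proposition 6, it suffices to find a nonzero winding number. Suppose that each loop $\gamma_\tau(t)=(f(t),f(t+\tau))$ has winding number zero about every point off its image.

Let $W_n$ be the winding number function of the polygon with vertices $\gamma_\tau(t_j)$, where $t_j=j2^{-n}$. Then $W_0=0$, and $W_{n+1}-W_n$ is almost everywhere a signed sum of the indicators of $2^n$ triangles, each of area $O(2^{-2n\alpha})$. So $W_n$ converges in $L^1(\mathbb R^2)$, with norms bounded uniformly in $\tau$.

The image of $\gamma_\tau$ has area zero, since $2^n$ discs of radius $O(2^{-n\alpha})$ cover it. Off the image, $W_n\to0$ pointwise. Hence the signed areas
$$A_n(\tau)=\int W_n=\sum_j\frac{f(t_j)+f(t_{j+1})}2\,\big(f(t_{j+1}+\tau)-f(t_j+\tau)\big)$$
tend to zero boundedly. On the other hand, their Fourier coefficients satisfy
$$\widehat{A_n}(l)=\hat f(l)\sum_j\frac{f(t_j)+f(t_{j+1})}2\big(e^{2\pi ilt_{j+1}}-e^{2\pi ilt_j}\big)\ \longrightarrow\ 2\pi il\,|\hat f(l)|^2.$$
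Thus $f$ is constant, a contradiction. ∎

The proof of Theorem 8 gives no Hölder bound. For $M=1$ we can reach the threshold by splitting all levels at once.

A subset of $\{0,\dots,H-1\}^2$ is a *band* if it contains the diagonal and is closed under moving one coordinate one step toward the other. Let $P\ge2$. A map $\phi:\mathbb Z/P\to\{0,\dots,H-1\}$ is a *band sequence* if its consecutive values differ by at most one and every set
$$S_l=\{(\phi(t),\phi(t+l)):t\in\mathbb Z/P\}$$
is a band.

We replace each term $\phi(t)$ by a word $w_t(0),\dots,w_t(b-1)$ in the letters $\{0,\dots,m-1\}$, where consecutive letters differ by at most one. The word begins with $m-1$ if $\phi(t-1)>\phi(t)$, and with $0$ otherwise. It ends with $m-1$ if $\phi(t+1)>\phi(t)$, and with $0$ otherwise. For $1\le L\le b$, put
$$Y_L(t,t')=\{(w_t(b-L+u),\,w_{t'}(u)):0\le u<L\}.$$
These are the pairs seen when the end of $w_t$ overlaps the start of $w_{t'}$. We require the following.

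**(a)** For $t\ne t'$, the set $Y_L(t,t')$ is closed under moving one coordinate one step toward the corner $(w_t(b-1),w_{t'}(0))$. It is the full square if $L\ge b/2$.

**(b)** For $0\le i\le b/2$, we have $Y_{b-i}(t,t)=\{(x,y):|x-y|\le i\}$.

**Proposition 10 (Refining a Band Sequence).** *If $\phi$ is a band sequence and (a) and (b) hold, then $\phi'(bt+u)=m\phi(t)+w_t(u)$ is a band sequence on $\mathbb Z/bP$.*

*Proof.* The choice of end letters makes consecutive values of $\phi'$ differ by at most one. Each old pair $(p,q)$ corresponds to an $m\times m$ *cell* of new pairs.

By transposition, it suffices to consider lags $bl+i$ with $0\le i\le b/2$. At such a lag, word $t$ has a long overlap with word $t+l$, of length $b-i$. It has a short overlap with word $t+l+1$, of length $i$.

Suppose $l\not\equiv0$. By (a), the long overlaps fill exactly the cells of $S_l$, and these form a band. A short overlap adds something only if its cell $(p,q)=(\phi(t),\phi(t+l+1))$ is not in $S_l$. Say $p<q$, the other case being symmetric. The pairs $(p,\phi(t+l))$ and $(\phi(t+1),q)$ do lie in the band $S_l$, which forces
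$$\phi(t+l)=q-1,\qquad\phi(t+1)=p+1.$$
So the corner in (a) is the corner of the cell nearest the diagonal. A step toward the diagonal either stays in the short overlap's set or enters one of the full cells $(p,q-1)$ and $(p+1,q)$.

Suppose $l\equiv0$. All pairs now differ by at most $i$. By (b), every pair with this property in a diagonal cell occurs. A short overlap in an off-diagonal cell comes from adjacent words of different levels, and its corner is again the one nearest the diagonal. A step toward the diagonal stays in its set or reaches a pair in a diagonal cell that differs by at most $i$. ∎

**Theorem 11 (Invisibility Below Exponent One Half).** *There is a signal $f$, Hölder continuous with every exponent $\alpha<1/2$, such that $\mathcal R_r(X_{1,\tau}(f))$ is contractible for all $\tau$ and all $r>0$.*

*Proof.* Start at a large index $n_0$ with the zero sequence, where $P=2$ and $H=1$. At stage $n\ge n_0$ we refine using
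$$m=2^n,\qquad K=n^4,\qquad B=8m,\qquad\Delta=KB,\qquad b=10m\Delta.$$
The length and height before stage $n$ satisfy $\log_2P_n\sim n^2$ and $\log_2H_n\sim n^2/2$. Also $P_n\le e^{Cn^2}$, with $C$ independent of $n_0$.

*Step 1: random words.* Call a letter $x$ *allowed* at position $u$ of a word $w$ if
$$|x-w(0)|\le u/\Delta\quad\text{and}\quad|x-w(b-1)|\le(b-1-u)/\Delta.$$
Cut the positions into blocks of length $B$. The allowed letters form an interval that is constant on each block and changes by at most one letter between blocks. All letters are allowed at distance at least $m\Delta$ from both ends.

Reserve the $4m$ blocks starting at position $5m\Delta$. For each letter $x$, place there two runs of $B+1$ copies of $x$. Follow one by a unit-speed climb to $m-1$ and the other by a unit-speed descent to $0$. Each run, with its approach and exit, fits in two blocks. This gives (b) for $i\le B$.

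In every other block, call the last $7m$ letters the *core*. Use the first $m$ letters to travel to the core through allowed letters. Choose all cores independently, each being one of the following with probability $1/2$.

- A *sweep* moves back and forth across the allowed interval at unit speed. Any $2m$ consecutive letters of it include every allowed letter.
- A *hold* is constant. To choose its letter, pick an endpoint of the allowed interval by a fair coin. Then pick the allowed letter at distance $d$ from it with probability proportional to $1/(1+d)$.

*Step 2: producing a given pair.* Suppose the overlap $Y_L(t,t')$ aligns two windows of $s\ge\Delta$ consecutive positions. Assume that:

- either $t\ne t'$ or $b-L>B$;
- either the windows avoid the reserved blocks or $s\ge m\Delta$;
- throughout the first window, $x$ is allowed and is within $s/\Delta$ of an endpoint of the allowed interval;
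- throughout the second window, $y$ is allowed.

Each block inside the first window is aligned with a different block along at least $B/2$ positions, so their cores overlap in at least $2m$ consecutive positions. Discard the pairs that involve reserved blocks, and thin out the rest. For large $n_0$, this leaves at least $cs/B$ pairs with no block in common.

A pair produces $(x,y)$ if its first core holds at $x$ and its second sweeps. These events are independent, and each has probability at least $c\Delta/(s\log m)$. Therefore
$$\mathbb P\big((x,y)\notin Y_L(t,t')\big)\le e^{-cK/\log m}\le e^{-cn^3}.\tag{5}$$

*Step 3: checking (a) and (b).* If $L>4m\Delta$, delete $m\Delta$ positions from each end of the overlap. All letters are allowed in what remains, so (5) applies to every pair $(x,y)$. This covers (a) for these $L$, and (b) for $i>B$.

Now let $L\le4m\Delta$ and $t\ne t'$, and measure letters by their distance from the corner in (a). Let $u$ be the distance of a position from the end of $w_t$. Its partner is at distance $L-1-u$ from the start of $w_{t'}$. So every pair that occurs satisfies $x+y\le(L-1)/\Delta$.

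Conversely, if $x+y\le(L-1)/\Delta-1$, then (5) applies to the window $x\Delta\le u\le L-1-y\Delta$. If all such pairs occur, then (a) holds, since a step toward the corner lowers $x+y$ by one.

We have used at most $P_n^2bm^2=e^{O(n^2)}$ events. By (5), for large $n_0$ they can all be satisfied at every stage.

*Step 4: the limit.* Proposition 10 gives band sequences $\phi_n$. The functions $f_n(t)=\phi_n(\lfloor P_nt\rfloor)/H_n$ increase to a nonconstant limit $f$, with $f-f_n\le1/H_n$. Hence
$$|f(s)-f(t)|\le2/H_n\quad\text{whenever }|s-t|\le1/P_n.$$
Since $\log P_{n+1}\sim2\log H_n$, the signal $f$ is Hölder continuous with every exponent below $1/2$.

A band is closed under truncation at integer levels. Passing to the limit, $X_{1,\tau}(f)$ is closed under truncation whenever $\tau$ is a multiple of some $1/P_n$. By continuity this holds for every $\tau$, and Proposition 5 applies. ∎

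### 6.4 Signals with Finitely Many Harmonics

Trigonometric polynomials are visible by Theorem 9. We now determine by how much. We use Bernstein's two inequalities: $\|F'\|_\infty\le2\pi N\|F\|_\infty$ for trigonometric polynomials of degree $N$ and period 1, and $|p'(0)|\le(\deg p)\max_{[-1,1]}|p|$ for algebraic polynomials.

**Theorem 12 (A Guaranteed Response).** *Let the signal $f$ be a trigonometric polynomial of degree at most $N$, where $N\ge2$. There is $\tau>0$ such that, for every $M\ge1$,*
$$\mathrm{mp}(X_{M,\tau}(f))\ge\frac{c\,(\max f-\min f)}{N\log^2N},$$
*where $c>0$ is absolute.*

*Proof.* Normalize the range of $f$ to $[0,1]$.

*Step 1: choosing a range of values.* The Hardy–Littlewood maximal inequality, applied to the distribution of $f$, shows that the set of $a$ violating
$$\big|\{t\in[0,1]:|f(t)-a|\le r\}\big|\le8r\quad\text{for all }r>0\tag{6}$$
has measure at most $3/4$. Fix $a\in[0,1]$ satisfying (6).

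Let $S(r)=\max\{|f'(t)|:|f(t)-a|\le r\}$, which is bounded and nondecreasing. For $r\le1/2$, the signal travels a distance at least $2r$ inside $[a-r,a+r]$ in each period. So (6) gives $S(r)\ge1/4$. From now on let
$$r=\sup\{r':S(r')\ge Nr'\}.$$
Then $r\ge1/(4N)$, and monotonicity gives $S(r)=Nr$.

With a suitable sign, $F=\pm(f-a)/r$ therefore satisfies
$$\|F\|_\infty\le4N,\qquad|F'|\le N\max(1,|F|),$$
and there is $t_0$ with $|F(t_0)|\le1$ and $F'(t_0)=N$.

*Step 2: a local bound on $F''$.* Suppose $|F(t)|\le3$, and put $G(u)=F'(t+u/N)/N$. By Grönwall's inequality, $|G|\le3e<9$ on $[-1,1]$. By Bernstein's first inequality, $|G^{(j)}|\le4N(2\pi)^{j+1}$.

Hence the Taylor polynomial of $G$ at $0$, of some degree $d=O(\log N)$ independent of $t$, is within 1 of $G$ on $[-1,1]$. Bernstein's second inequality gives $|G'(0)|\le10d$. With $\Lambda=10d$, we conclude that
$$|F''|\le\Lambda N^2\quad\text{wherever }|F|\le3.$$

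*Step 3: a square of nonzero winding.* Put $h=1/(100\Lambda)$ and $\tau=h/N$. Consider the loop
$$\gamma(t)=(x(t),y(t))=\big(F(t),\,F(t+\tau)-F(t)\big).$$
If $|x(t)|\le2$, then $|F|\le3$ on $[t,t+\tau]$, so $F'$ varies by at most $N/100$ there. At such times,
$$|y(t)-\tau x'(t)|\le h/100,\qquad|\gamma'(t)|\le3N.\tag{7}$$
On $[t_0,t_0+\tau]$ we have $x'\ge0.99N$, and hence $y\ge0.98h$. This arc passes over the whole square
$$Q=(x(t_0),\,x(t_0)+h/2)\times(h/4,\,3h/4).$$
Let $z\in Q$ lie off the loop. The upward ray from $z$ meets the loop, and by (7) every crossing has $x'>0$. So the winding number about $z$ is nonzero.

*Step 4: a hole in the square.* By (6) and (7), the loop has length at most $48Nr$ in the strip $|x|\le2$. Cut $Q$ into $n^2$ equal squares, with $n=\lceil400Nr/h\rceil$. If the loop came within $h/(8n)$ of every center, its length in $Q$ would be at least $nh/8\ge50Nr$.

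Some center is therefore at distance at least $h/(8n)\ge ch^2/(Nr)$ from the loop. Finally,
$$(f(t),f(t+\tau))=(a,a)\pm r\,(x,x+y),$$
and this affine map multiplies distances by at least $r/2$. Proposition 6 gives a bar of length at least $ch^2/N$. ∎

For the upper bound we restrict a narrow Gaussian on a torus to a long closed geodesic. The samples of any window that land near the peak lie in one hyperplane. Moving perpendicular to that hyperplane rescales them all by the same factor, so the cloud is almost star-shaped.

**Theorem 13 (Almost Invisible Polynomials).** *For every integer $d\ge1$ there is $C_d$ such that, for all $M\ge1$ and $N\ge2$,*
$$V(M,N)\le C_d\,(\log N)^2\left(\frac{M^{1+1/d}}{N}\right)^{1/d}.$$

*Proof.* Constants in this proof may depend on $d$. Choose $R=cM^{-1/d}$ with $(d+1)!\,M(4R)^d<1$. Put
$$\lambda=20\log N,\qquad\sigma=R/\sqrt\lambda,\qquad D=\lambda/R,\qquad E=D^{1+1/d}N^{-1/d}.$$
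It suffices to prove $V(M,N)\le CE$. Since $V\le1$, we may assume that $E$ is small, and in particular that $M\le N$.

*Step 1: the hyperplane.* Fix $x,v\in\mathbb R^{d+1}$. Consider the points
$$y=x+iv-n\qquad(0\le i\le M,\ n\in\mathbb Z^{d+1})$$
with $|y|\le2R$. We claim that they lie in an affine hyperplane.

If not, there are $d+1$ linearly independent differences $u_l=i_lv-n_l$, with $|i_l|\le M$ and $|u_l|\le4R$. Form the matrix with rows $(i_l,u_l)$. Each maximal minor that contains the first column is an integer, as we see by subtracting multiples of that column from the others. Its absolute value is at most $(d+1)!\,M(4R)^d<1$, so it vanishes.

The last $d+1$ columns form a basis, so the first column must be zero. Then each $u_l$ is an integer vector of norm less than 1. This contradicts their independence.

*Step 2: the cloud of the torus.* Let
$$G(x)=\sum_{n\in\mathbb Z^{d+1}}e^{-|x-n|^2/\sigma^2}.$$
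Since $\sigma\le1$, the terms with $|x-n|\ge R$ sum to at most $Ce^{-\lambda/2}=CN^{-10}$. For fixed $v$, put
$$\Gamma(x)=(G(x+iv))_{i=0}^M,\qquad Y=\Gamma(\mathbb R^{d+1}),\qquad A=\max|\Gamma|\ge1.$$
Let $\widehat Y=\{sy:0\le s\le1,\ y\in Y\}$ be the cone on $Y$.

Given $x$, write the hyperplane of Step 1 as $\langle y,\omega\rangle=\beta$, with $|\omega|=1$ and $\beta\ge0$. Replace $x$ by $x+\theta\omega$, where $0\le\theta\le R$. Every term with $|y|\le2R$ is multiplied by the same factor
$$e^{-(2\beta\theta+\theta^2)/\sigma^2},$$
which takes all values in $[e^{-\lambda},1]$. Every other term stays in the tail. Therefore
$$d_H(Y,\widehat Y)\le CAN^{-9}.\tag{8}$$

Similarly, let $|x-x'|\le1/D$. Replacing $x$ by $x'$ changes the exponent of each term with $|y|\le2R$ by at most $5R|x-x'|/\sigma^2=5D|x-x'|$. So
$$|\Gamma(x')-\Gamma(x)|\le CAD\,|x-x'|+CN^{-9}.\tag{9}$$

*Step 3: the signal.* The Fourier coefficients of $G$ are $(\pi\sigma^2)^{(d+1)/2}e^{-\pi^2\sigma^2|l|^2}$. Since $\sigma D=\sqrt\lambda$, the partial sum $G_D$ over $|l|\le D$ is uniformly within $CN^{-10}$ of $G$. Put
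$$q=\big\lfloor(N/(2D))^{1/d}\big\rfloor,\qquad\xi=(1,q,\dots,q^d),\qquad f(t)=G_D(t\xi).$$
As $E$ is small, we have $q\ge2$ and $D/q\le CE$. The degree of $f$ is at most $2Dq^d\le N$.

Modulo $\mathbb Z^{d+1}$, every point is within $1/q$ of some $t\xi$ in each coordinate: prescribe the first $d+1$ digits of $t$ in base $q$. Given $\tau$, take $v=\tau\xi$. Then (8) and (9) give
$$d_H(X_{M,\tau}(f),\widehat Y)\le CAE.$$
Since $\operatorname{diam}\widehat Y\ge A$, the cloud of $f$ has diameter at least $A/2$, and in particular $f$ is nonconstant. Proposition 5 gives $\mathrm{mp}(\widehat Y)=0$, so (1) gives $\mathrm{mp}(X_{M,\tau}(f))\le CAE$. ∎

**Corollary 14 (The Least Peak Score).** *There are absolute constants $c,C>0$ such that, for $M\ge1$ and $N\ge2$,*
$$\frac{c}{\sqrt M\,N\log^2N}\le V(M,N)\le\frac{CM^2\log^2N}{N}.$$
*Moreover, if $0<\eta<1$ and $M\le N^{1-\eta}$, then $V(M,N)\le C_\eta N^{-\eta^2/6}\log^2N$.*

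*Proof.* The lower bound follows from Theorem 12, because every cloud has diameter at most $\sqrt{M+1}\,(\max f-\min f)$. The upper bound is Theorem 13 with $d=1$.

For the last claim take $d=\lceil2/\eta\rceil\le3/\eta$. Then $(1-\eta)(1+1/d)\le1-\eta/2$, so $(M^{1+1/d}/N)^{1/d}\le N^{-\eta^2/6}$. ∎

## 7 Discussion and Future Work

In a fixed embedding dimension, scanning every reference frequency does not guarantee that periodicity is detected. Hölder regularity above $1/2$ guarantees a positive score. Even then, a signal with $N$ harmonics may produce no bar longer than $N^{-1+o(1)}$ times the diameter of its cloud.

Three questions remain open.

1. For $M\ge2$ our invisible signals are only known to be continuous. Can they be Hölder continuous, and is the threshold still $1/2$? For $M=1$, only the endpoint $\alpha=1/2$ is undecided.
2. Can the logarithmic factors in Corollary 14 be removed?
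3. Is the trade-off between $M$ and $N$ in Theorem 13 optimal when $M$ is a power of $N$?
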